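# Learning Energy-Based Models from Stochastic Interpolants without Error Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based models are often trained by corrupting data along a stochastic interpolant and fitting one energy per noise level. Existing guarantees need these energies, or their scores, to be accurate at every level. We determine how accurate they have to be. We first exhibit a failure mode shared by all simulation-free methods, spatiotemporal ones included: in dimension $d$, a model that is within a constant factor of the truth at every level can force a log-likelihood error of nearly $d^{1/3}$ nats. We then remove this failure with a variant of Spatiotemporal Noise-Contrastive Estimation whose negatives come from a branching process driven by its own classifiers. It learns a sampler and a one-shot normalized likelihood whose errors are governed by the approximation error at the last level alone. At all other levels, the model class only has to contain a density within a polynomial factor of the truth. The result holds for every data distribution with a finite mean and every finite class of energies, with polynomially many samples, energy evaluations and logistic fits. No method tolerates a superpolynomial factor at polynomial cost.

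## 1 Introduction

An energy-based model (EBM) returns a log-likelihood in one network evaluation, provided that its energy and normalizing constant can be learned. Recent methods corrupt the data at many noise levels and fit differences of the log-density in space [2], in time [3], or in both [1, 4]. Yu et al. [1] express these methods as one classification task, Spatiotemporal Noise-Contrastive Estimation (stNCE). They argue that spatial differences fail on multimodal data, that temporal differences fail under support mismatch, and that joint differences avoid both problems.

These methods reach the likelihood by adding up local differences, so every noise level can contribute an error. The available theory largely sets this issue aside. The guarantees of [1] and [5] assume that the model is exact at every level. Guarantees for diffusion likelihoods [6] and diffusion samplers [7] need a small score error along the whole path, and such a condition is necessary when only a score estimate is given [8]. Yet the trained energies in [1] are several nats off even on a Gaussian mixture. The noisy levels are only a training device, so it is natural to ask whether errors there have to matter.

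**Contributions.** Suppose that, at each noisy level, the best model in the class underestimates the density by a factor of at most $C$.

- *Simulation-free methods accumulate error.* Already for $C=4$, every method that evaluates the energy in $r$ sequential rounds can be off by nearly $d^{1/3}/r$ nats (Theorem 1a).
- *Accumulation is avoidable.* We give a contrastive method whose squared error is at most a constant times the approximation error at the last level, plus $\varepsilon$ (Theorem 2). Its computation is polynomial in $C$, and its data requirement is polylogarithmic in $C$.
- *The threshold is $O(\log d)$ nats.* Every method needs $\Omega(C)$ samples or energy evaluations (Theorem 1b). Polynomial cost is therefore possible exactly when $\log C=O(\log d)$.

The positive result allows every model at every noisy level to be at total variation distance $1-1/\mathrm{poly}(d)$ from the truth. It assumes nothing about scores, smoothness or isoperimetry. To our knowledge, it is the first learning guarantee along a diffusion path with this property.

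**Related work.** The closest idea is due to Sinclair and Jerrum [9], who showed that approximate counts within polynomial factors suffice for accurate sampling. Rohatgi et al. [10] extend this to value functions with average-case errors, and Golowich et al. [11] study its query complexity. In these results the approximations are given. Here they must be found from data, in an arbitrary class of functions with unknown and possibly infinite integrals.

Our sampler is of the "go with the winners" type [12]. Training classifiers against the model's own samples goes back at least to Tu [13], and contrastive objectives are used to guide particles in [14, 15]. Our use of mixtures adapts the optimality condition behind greedy mixture estimation [16]. Convexity is also known to give maximum likelihood good coverage [17] and Hellinger robustness [18] for normalized models. Our lower bound combines the narrow decoding windows of random codebooks, used by Xun and Price [19], with a lagging model in the spirit of the delayed value function of [10].

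## 2 Background

**Stochastic interpolants.** Dividing the interpolant $(1-t)\xi+tX$ by $t$ gives $X+\sigma\xi$, where $X\in\mathbb R^d$ is the data, $\xi$ is standard normal and $\sigma=(1-t)/t$. We fix levels $\sigma_1>\dots>\sigma_K>0$ and write $p_k$ for the density of $X+\sigma_k\xi$. The target is $p=p_K$.

Our method uses only the following structure. A sample $X_K\sim p$ is corrupted by known transition densities $Q_k(x_{k-1}\mid x_k)$. This gives a path $(X_1,\dots,X_K)$ with law $P$ and marginals $p_k$. We also have proposal densities $R_k(x_k\mid x_{k-1})$, positive exactly where $Q_k$ is. Both kernels can be sampled and evaluated. Level $0$ is a single point, with $p_0=Q_1=1$. The ratio of the true denoising kernel to the proposal is

$$
a_k=\frac{p_k(x_k)\,Q_k(x_{k-1}\mid x_k)}{p_{k-1}(x_{k-1})\,R_k(x_k\mid x_{k-1})}.
$$

**Models and coverage.** At level $k$ we have a class $\mathcal F_k$ of at most $M$ functions $f=e^{-E}\ge0$. For a network with finite-precision weights, $\log_2 M$ is the number of bits in the weights. The classes at different levels need not be related.

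A *comparator* is a sequence of densities $\pi_k=f_k/\int f_k$ with $f_k\in\mathcal F_k$. It is unknown to the learner. For $A,C\ge1$, define

$$
\delta=P\big(a_k>A\text{ for some }k\le K,\ \text{ or }\ p_k(X_k)>C\pi_k(X_k)\text{ for some }k<K\big).\tag{1}
$$

The condition involving $C$ is coverage in the sense of [17]. No condition is needed in the other direction, since $P(\pi_k>tp_k)\le1/t$ always holds.

**Measuring errors.** For samplers we use the squared Hellinger distance $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, defined in the same way for finite measures. For likelihoods we use the pseudometric $\rho$ given by

$$
\rho^2(g,g')=\mathbb E_{p}\min\{1,\log^2(g/g')\},
$$

with the convention $0/0=1$. We write $\lesssim$ for inequality up to a universal constant.

## 3 Limitations of current methods

**Dead ends.** Picture the modes of $p_k$ as a tree that branches as the noise decreases. An imperfect model may contain extra branches that die out a few levels later. These hold only a constant fraction of its mass at any one level. A method that looks only a few steps away from the data cannot tell dead ends from true branches. It miscounts by a constant factor each time they appear, and these factors multiply.

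**Formal setting.** Let $d$ be large and let $\lambda$ be an integer with $100\log d\le\lambda\le\sqrt d$. Fix any $K\le e^{\lambda/10}$ noise levels with $\sigma_K=1$. A *$C$-instance* is a law of $X$ with $\mathbb E|X|^2\le100d$, together with one smooth model $f_k$ per level, whose normalizations satisfy

$$
\sum_{k}P\big(p_k(X_k)>C\pi_k(X_k)\big)\le e^{-\lambda/2},\qquad H^2(\pi_K,p)\le e^{-\lambda/2}.
$$

Thus the last energy is essentially exact, and only normalizing constants remain to be learned.

An *estimator with budget $N$* receives $N$ samples of $X$ and a test point $Y\sim p$. It makes at most $N$ queries $(k,y)$, each returning the value and all derivatives of $f_k$ at $y$. It then outputs an estimate of $\log p(Y)$. Its computation is unrestricted. It *uses $r$ rounds* if its queries come in $r$ batches, each chosen before any answer in that batch is seen.

**Theorem 1 (Lower bounds).** *There is a universal $c>0$ such that the following hold.*

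*(a) For every estimator with budget $N\le e^{\lambda/10}$ that uses $r\ge1$ rounds, there is a $4$-instance on which, with probability at least $1/3$, its error is at least*

$$
\frac{c}{r}\Big(\frac d\lambda\Big)^{1/3}-2 .
$$

*(b) Let $C\le e^{\lambda/10}$ be a power of two. For every estimator with budget $1\le N\le C/10^4$ and any number of rounds, there is a $C$-instance on which its error is at least $1$ with probability at least $1/3$.*

The proof is in Appendix B. On these instances, denoising, time and dual score matching use one round, as does stNCE with any fixed kernel. The self-score variant stNCE-s of [1] uses two rounds. These counts hold for any number of gradient steps, because the query points do not depend on the constants being learned.

## 4 Learning the energy with branching negatives

We keep the logistic loss and make two changes. Negatives descend from the model's own particles instead of from data, and each level is fitted as a mixture of models. We call the method *branching stNCE*.

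**The branching process.** A particle at level $k$ is a path $(x_1,\dots,x_k)$. A run starts from one empty path, with $w_0=1$. At level $k$, each particle has a Poisson number of children with mean $\nu_k$. Each child extends its parent by an independent draw from $R_k(\cdot\mid x_{k-1})$. Given a learned function $q_k>0$, define on paths

$$
v_k=\nu_k\,w_{k-1}\frac{R_k}{Q_k},\qquad D_k=\frac{q_k}{q_k+v_k},\qquad w_k=D_kv_k.\tag{2}
$$

Each child is kept independently with probability $D_k$. The run is *aborted* as soon as one level has more than $\Lambda$ children.

The logit of $D_k$ is $\log q_k-\log w_{k-1}+\log Q_k-\log R_k-\log\nu_k$. This is a forward–reverse stNCE logit with the previous level frozen. A child is kept with the probability that the classifier assigns to its being real.

**Training.** The levels are trained in the order $k=1,\dots,K$. At level $k$, draw $n_+$ fresh data paths $(X_1,\dots,X_k)$ and $n_-$ independent negatives. To draw a negative, run the process until the children at level $k$ are generated, and return the child with a uniformly random index in $\{1,\dots,\Lambda\}$. If the run aborted or there is no such child, return a blank.

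Let $\hat{\mathbb E}_+$ be the average over data paths. Let $\hat{\mathbb E}_-$ be $\Lambda$ times the average over negatives, with blanks contributing zero. The loss is

$$
\mathcal L_k(q)=\hat{\mathbb E}_+\log\Big(1+\frac{v_k}{q}\Big)+\hat{\mathbb E}_-\log\Big(1+\frac q{v_k}\Big).\tag{3}
$$

Start from $q=(\varepsilon/\Lambda)v_k$ and consider two kinds of moves:

$$
q\leftarrow(1-s)q,\qquad\qquad q\leftarrow q+cf(x_k)\quad(f\in\mathcal F_k,\ c>0).
$$

Find a move whose decrease in $\mathcal L_k$ is within $\gamma/2$ of the best. If the decrease is at least $\gamma/2$, apply the move and repeat. Otherwise set $q_k=q$. Searching over $(f,c)$ means training one network and a bias on (3). We call this a *logistic fit* and treat it as an oracle.

**Outputs.** The *sampler* runs the whole process and returns the endpoint of the kept level-$K$ particle with a uniformly random index in $\{1,\dots,\Lambda\}$. It restarts if the run aborted or there is no such particle. Its law is $\hat p$.

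For the *likelihood*, write $q_K=\alpha v_K+g$, where $\alpha\le\varepsilon/\Lambda$ and $g$ is the sum of the added models with their final weights. Output the pair $(\hat c,\hat f)\in(0,\infty)\times\mathcal F_K$ that minimizes, within $\varepsilon$, the empirical version of $\rho^2(cf,g)$ on the level-$K$ data. Evaluating $\hat c\hat f$ takes one call to one model.

**Statistical guarantees.** Given $K\ge2$, $A,C\ge1$, $0<\varepsilon\le1/16$ and $\beta\in(0,1)$, set

$$
s=\frac\varepsilon K,\quad \gamma=\varepsilon s,\quad \omega=\frac{s}{2C},\quad \nu_k=2A\ \ (k<K),\quad \nu_K=\frac{A}{\varepsilon\omega},\quad \Lambda=\Big\lceil\frac{8K\nu_K}{\omega\varepsilon^2}\Big\rceil .
$$

Let $T=\lceil4\log\Lambda/\gamma\rceil$ and $\Gamma=c_1T\log(M\Lambda/\beta)$, for a large universal constant $c_1$. Take $n_+=\lceil\Gamma/\gamma^2\rceil$ and $n_-=\lceil\Gamma\Lambda^2/\varepsilon^2\rceil$.

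**Theorem 2 (No error accumulation).** *For every target $p$, all classes $\mathcal F_k$ and every comparator $\pi$, with probability at least $1-\beta$,*

$$
H^2(\hat p,p)+\rho^2(\hat c\hat f,p)\ \lesssim\ H^2(\pi_K,p)+\delta+\varepsilon .\tag{4}
$$

*Training uses*

- *$O\big(K^4\varepsilon^{-6}\log^2(MKAC/(\varepsilon\beta))\big)$ data samples;*
- *$O\big(K^2\varepsilon^{-2}\log(KAC/\varepsilon)\big)$ logistic fits and one final regression;*
- *$\mathrm{poly}(K,A,C,1/\varepsilon,\log(M/\beta))$ negatives and energy evaluations outside these fits.*

*If the right side of (4) is below a universal constant, a draw from $\hat p$ takes at most $2\Lambda$ runs on average.*

The proof is in Appendix A.

**Why errors do not add up.** The two moves give two optimality conditions. Because shrinking $q_k$ does not help, the expected number of kept particles is at most about one. Because adding $s\pi_k$ does not help, $q_k\ge\min(v_k,s\pi_k)$ on most data paths. The second fact holds for every normalized model in the class, however poor its overall fit. With (2), it gives

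$$
\frac{w_k}{p_k}\ge\min\Big\{\frac{w_{k-1}}{p_{k-1}},\ \frac{s}{2C}\Big\}.
$$

Errors at successive levels therefore combine by a minimum instead of a product. The particles arriving at the last level cover the data within a polynomial factor, which is enough for one accurate classification.

## 5 Choices of proposal kernels

**Gaussian kernel.** A random walk that ignores the data is a good enough proposal. Suppose $\mathbb E|X|\le m$ and fix the final noise level $\sigma$. Put

$$
\sigma_k^2=\sigma^2\Big(1+\frac1{4d}\Big)^{K-k},\qquad Q_k=\mathcal N\Big(x_k,\frac{\sigma_k^2}{4d}I\Big),\qquad R_k=\mathcal N\Big(x_{k-1},\frac{\sigma_k^2}{4d+1}I\Big),
$$

where the kernels are for $k\ge2$, and let $R_1=\mathcal N(0,\sigma_1^2I)$. Take the least $K\ge2$ with $\sigma_1\ge m/\varepsilon$, so that $K=O(d\log(2+m/(\varepsilon\sigma)))$.

**Proposition 3.** *For every law of $X$ with $\mathbb E|X|\le m$, we have $P(\max_ka_k>2K/\varepsilon)\le2\varepsilon$.*

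The proof is in Appendix A.5.

**Corollary 4.** *Suppose that each level $k<K$ has a model within $B$ nats in Rényi divergence, meaning $\log\mathbb E_{p_k}[p_k/\pi_k]\le B$. Then, with probability at least $1-\beta$,*

$$
H^2(\hat p,p)+\rho^2(\hat c\hat f,p)\lesssim\min_{\pi_K}H^2(\pi_K,p)+\varepsilon .
$$

*The numbers of data samples and fits are polynomial in $d$, $B$, $1/\varepsilon$, $\log(M/\beta)$ and $\log(2+m/\sigma)$. The number of energy evaluations is polynomial in these quantities and $e^B$.*

*Proof.* Take $A=2K/\varepsilon$ and $C=Ke^B/\varepsilon$. Proposition 3 and Markov's inequality give $\delta\le3\varepsilon$. Apply Theorem 2. ∎

On this grid, Theorem 2 also solves every $C$-instance of Section 3 to any fixed accuracy with budget $\mathrm{poly}(d,C)$. Theorem 1b shows that a budget of $\Omega(C)$ is needed.

**Discrete data.** For sequences of length $K$ over an alphabet $\Sigma$, let $Q_k$ delete the last symbol and let $R_k$ append a uniform one. Then $a_k\le|\Sigma|$. Theorem 2 needs only polynomial-factor approximations of the prefix probabilities.

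## 6 Discussion

Multimodality and support mismatch concern where differences are measured. Error accumulation concerns how differences are combined, and no simulation-free choice of perturbation kernel prevents it. Once the model generates its own negatives, errors at the noisy levels affect the cost of learning and no longer limit its accuracy.

**Limitations and future directions.** The exponents in Theorem 2 are large and not optimized, and we report no experiments. The logistic fits are nonconvex, and we count them as oracle calls. The likelihood guarantee is on the data distribution: $\hat f$ may carry mass elsewhere, which is why sampling uses the branching process. Finally, Theorem 1a shows that nearly $d^{1/3}$ sequential rounds are necessary, while one run of our process has $\tilde O(d)$ levels. The optimal number of rounds is open.

## Appendix A. Theoretical results for branching stNCE

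Unless stated otherwise, expectations are under $P$. On paths of length $k$, define the measure

$$
\mu_k=\prod_{i\le k}Q_i(x_{i-1}\mid x_i)\,dx_i .
$$

The law of $(X_1,\dots,X_k)$ is $p_k(x_k)\mu_k$, and $\int\pi_k(x_k)\,d\mu_k=1$.

By (2) and induction, in the process without aborts the children at level $k$ have mean measure $v_k\mu_k$, and the kept particles have mean measure $w_k\mu_k$. If we count only runs that have not aborted up to and including level $k$, the children have mean measure

$$
V_k=h_kv_k\mu_k,\qquad 0\le h_k\le1,
$$

and the kept particles have mean measure $D_kV_k$. Away from the blank, a negative has law $V_k/\Lambda$.

### A.1 A lemma on the logistic loss

**Lemma 5.** *Each level makes at most $T$ moves. With probability at least $1-\beta$, for all $k$,*

$$
\int D_k\,dV_k\le1+3\varepsilon,\qquad \mathbb E\,U_k\le s(1+3\varepsilon),\quad\text{where } U_k=(1-D_k)\frac{s\pi_k}{q_k+s\pi_k}.\tag{5}
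$$

*On the same event, the empirical and true values of $\rho^2(cf,g)$ differ by at most $\gamma$ for all $c>0$ and $f\in\mathcal F_K$.*

*Proof.* The loss is nonnegative and starts below $\log(1+\Lambda/\varepsilon)+\varepsilon\le2\log\Lambda$. Each move lowers it by at least $\gamma/2$, so there are at most $T$ moves. Hence $q_k$ is a linear combination of $v_k$ and at most $T$ models.

Fix $k$, condition on the earlier levels, and drop the index $k$.

**Uniform convergence.** Choose $T+1$ models. Call a set a halfspace if it is the positivity set of a linear combination of these models and $v$. Halfspaces have VC dimension at most $T+2$. Over all choices of models, the unions and intersections of two halfspaces therefore cut out at most

$$
S(n)=2M^{T+1}(n+1)^{2(T+2)}
$$

subsets of any $n$ points. The Vapnik–Chervonenkis inequality [20, Theorem 12.5] states that, for $n$ independent points, some set in the family has frequency more than $t$ away from its probability with probability at most $8S(n)e^{-nt^2/32}$. By the choice of $n_\pm$, with probability at least $1-\beta/(2K)$ all deviations are at most $\gamma$ for the data and at most $\varepsilon/\Lambda$ for the negatives.

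The functions $D$, $1-D$ and $s\pi/(q+s\pi)$ take values in $[0,1]$, and their superlevel sets are halfspaces. The superlevel sets of $\min\{1,\log^2(cf/g)\}$ are unions of two halfspaces. Integrating over levels gives the claim about $\rho^2$, as well as

$$
\Big|\hat{\mathbb E}_-D-\int D\,dV\Big|\le\varepsilon,\qquad|\hat{\mathbb E}_+U-\mathbb EU|\le\gamma .\tag{6}
$$

**Shrinking.** At termination no move lowers the loss by more than $\gamma$. For the move $q\leftarrow(1-s)q$, this gives

$$
-\gamma\le\hat{\mathbb E}_+\log\Big(1+\frac{s(1-D)}{1-s}\Big)+\hat{\mathbb E}_-\log(1-sD)\le\frac s{1-s}-s\,\hat{\mathbb E}_-D .
$$

Since $s\le\varepsilon/2$, we get $\hat{\mathbb E}_-D\le1+2\varepsilon$. With (6), this is the first bound in (5).

**Adding the comparator.** The move $q\leftarrow q+s\pi$ is allowed, because $\pi$ is a multiple of a model. On a data path it lowers the loss by $-\log(1-U)\ge U$. On a negative it raises the loss by at most $\log(1+s\pi/v)$.

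For one negative, $1+s\pi/v$ has mean at most $1+s/\Lambda$, since $\int(\pi/v)\,dV\le1$. Apply Markov's inequality to the product of these variables over all negatives. With probability at least $1-\beta/(2K)$,

$$
\hat{\mathbb E}_-\log(1+s\pi/v)\le s+\frac{\Lambda\log(2K/\beta)}{n_-}\le s+\gamma .
$$

Termination then gives $\hat{\mathbb E}_+U\le s+2\gamma$, and (6) gives $\mathbb EU\le s+3\gamma=s(1+3\varepsilon)$. A union bound over levels finishes the proof. ∎

From now on we fix learned functions for which the conclusions of Lemma 5 hold.

### A.2 Coverage is preserved

Let $G$ be the set of paths on which all $p_k>0$, $w_k\ge\omega p_k$ for every $k<K$, and $v_K\ge p_K/\varepsilon$.

**Lemma 6.** $P(G)\ge1-\delta-5\varepsilon$.

*Proof.* If $q_k<\min(v_k,s\pi_k)$, then $U_k\ge1/4$. By (5) this event has probability at most $4s(1+3\varepsilon)\le5s$. Exclude these events for all $k<K$, and exclude the event in (1). The total excluded probability is at most $5\varepsilon+\delta$.

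On any remaining path, for $k<K$,

$$
w_k=\frac{q_kv_k}{q_k+v_k}\ge\tfrac12\min(q_k,v_k)\ge\tfrac12\min(v_k,s\pi_k).
$$

By (2), $v_k/p_k=(\nu_k/a_k)\,w_{k-1}/p_{k-1}$. Suppose $w_{k-1}\ge\omega p_{k-1}$, which is true for $k=1$. Then $v_k\ge2\omega p_k$. Also $s\pi_k\ge sp_k/C=2\omega p_k$. Hence $w_k\ge\omega p_k$, and the induction continues. At the last level, $v_K/p_K\ge\nu_K\omega/A=1/\varepsilon$. ∎

### A.3 Aborted runs lose little of the data

The learned energies may have huge mass in regions that training never visited, so the process without aborts may explode. We show that aborting costs little, using a second moment bound that involves only paths in $G$.

**Lemma 7.** *The function $\chi=h_K\mathbf 1_G$ satisfies $\mathbb E(1-\chi)\le\delta+6\varepsilon$.*

*Proof.* By (5), the expected number of children at level $k$, over runs that have not aborted earlier, is at most $2\nu_k$. Markov's inequality gives

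$$
\Pr(\text{abort})\le\sum_k\frac{2\nu_k}{\Lambda}\le\frac{4\nu_K}{\Lambda}.
$$

Write $\mathbf E$ for expectation over the process without aborts. Let $S$ be the sum of $m_K=\mathbf 1_G\,p_K/v_K$ over its children at level $K$. Then

$$
\mathbf ES=P(G)\le1,\qquad \mathbf E[S\,\mathbf 1_{\text{abort}}]=\mathbb E[\mathbf 1_G(1-h_K)].
$$

Consider a kept particle $z$ at level $k<K$. Its level-$K$ descendants have mean measure $(v_K/w_k(z))\prod_{i>k}Q_i\,dx_i$. Its expected contribution to $S$ is therefore

$$
m_k(z)=\frac{p_k(x_k)}{w_k(z)}\,P\big(G\mid(X_1,\dots,X_k)=z\big).
$$

By the definition of $G$, we have $m_k\le1/\omega$ for all $k\le K$.

Let $S_0=\mathbf ES$ and $S_K=S$. For $0<k<K$, let $S_k$ be the sum of $m_k$ over the kept particles at level $k$. Then $(S_k)$ is a martingale. Given the earlier levels, $S_k$ is a sum over a Poisson process. Its conditional variance is thus the conditional mean of the sum of $m_k^2$, which is at most $S_{k-1}/\omega$. Hence $\mathbf ES^2\le1+K/\omega\le2K/\omega$. By Cauchy–Schwarz,

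$$
\mathbb E[\mathbf 1_G(1-h_K)]\le\Big(\frac{2K}\omega\cdot\frac{4\nu_K}\Lambda\Big)^{1/2}\le\varepsilon .
$$

Combining this with Lemma 6 proves the claim. ∎

### A.4 The last level (Theorem 2)

Drop the index $K$. Write $H^2=H^2(\pi,p)$ and $\Delta=H^2+\delta+\varepsilon$. The left side of (4) is at most $3$, so we may assume that $\Delta$ is below a small universal constant. Put

$$
u=w/p,\qquad\bar u=u+4s,\qquad \eta=\min\{\sqrt{\pi/p},\,2\}.
$$

**Three moments.** First, $\mathbb E[\chi u]\le\int D\,dV$, so (5) gives

$$
\mathbb E[\chi\bar u]\le1+5\varepsilon.\tag{7}
$$

Second, $w=(1-D)q$, and on $G$ we have $D=w/v\le\varepsilon u$. So on $G$,

$$
\frac Us\ge(1-D)^2\frac{\pi}{w+s\pi}\ge(1-D)^2\frac{\eta^2}{\bar u}\ge\frac{\eta^2}{\bar u}-8\varepsilon .
$$

By (5),

$$
\mathbb E[\chi\eta^2/\bar u]\le1+11\varepsilon.\tag{8}
$$

Third, $\mathbb E\sqrt{\pi/p}=1-H^2/2$ and $\mathbb E(\sqrt{\pi/p}-1)^2\le H^2$. Since $(x-2)_+\le(x-1)^2/4$, we have $\mathbb E\eta\ge1-3H^2/4$. By Lemma 7,

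$$
\mathbb E[\chi\eta]\ge1-O(\Delta).\tag{9}
$$

Expanding the square and using (7)–(9) gives $\mathbb E[\chi(\bar u-\eta)^2/\bar u]\lesssim\Delta$. We also have the pointwise bounds

$$
(\sqrt u-\sqrt{\bar u})^2\le4s,\qquad(\sqrt{\bar u}-\sqrt\eta)^2\le\frac{(\bar u-\eta)^2}{\bar u},\qquad(\sqrt\eta-1)^2\le(\sqrt{\pi/p}-1)^2 .
$$

Moreover, $\mathbb E[\chi\bar u]\ge(\mathbb E[\chi\eta])^2/\mathbb E[\chi\eta^2/\bar u]$ by Cauchy–Schwarz. We conclude that

$$
\mathbb E[\chi(\sqrt u-1)^2]\lesssim\Delta,\qquad\mathbb E[\chi u]\ge1-O(\Delta).\tag{10}
$$

**The sampler.** Let $W=DV$ and $W'=\chi uP$, and write $|\cdot|$ for total mass. Since $W'\le W$, (5) and (10) give $H^2(W,W')\le|W|-|W'|\lesssim\Delta$. Also,

$$
H^2(W',P)=\mathbb E(\sqrt{\chi u}-1)^2\le2\,\mathbb E[\chi(\sqrt u-1)^2]+2\,\mathbb E(1-\chi)\lesssim\Delta .
$$

So $H^2(W,P)\lesssim\Delta$. The sampled path has law $W/|W|$, and

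$$
H(W,W/|W|)=\big|\sqrt{|W|}-1\big|\le H(W,P).
$$

Passing to the endpoint cannot increase the Hellinger distance, so $H^2(\hat p,p)\lesssim\Delta$. Each run succeeds with probability $|W|/\Lambda\ge1/(2\Lambda)$.

**The likelihood.** On $G\cap\{u\le4\}$ we have $D\le4\varepsilon\le1/4$, so $0\le q/p-u=uD/(1-D)\le22\varepsilon$. Since $q=\alpha v+g$, on this set

$$
(\sqrt{g/p}-\sqrt u)^2\le|g/p-u|\le22\varepsilon+\alpha v/p .
$$

If $u>4$, then $(\sqrt u-1)^2>1$. Using $\min\{1,\log^2x\}\lesssim(\sqrt x-1)^2$, we get on all of $G$

$$
\min\{1,\log^2(g/p)\}\lesssim(\sqrt u-1)^2+\varepsilon+\alpha v/p .
$$

Now $\mathbb E[\chi\alpha v/p]\le\alpha|V|\le\alpha\Lambda\le\varepsilon$. Multiply the last display by $\chi$ and use (10) and Lemma 7. This gives $\rho^2(g,p)\lesssim\Delta$.

The same elementary inequality gives $\rho^2(\pi,p)\lesssim H^2$. By Lemma 5, $\rho^2(\hat c\hat f,g)\le\rho^2(\pi,g)+2\gamma+\varepsilon$. The triangle inequality yields $\rho^2(\hat c\hat f,p)\lesssim\Delta$.

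**Cost.** Training uses $Kn_+$ data paths, $Kn_-$ runs and at most $K(T+1)$ fits. A data path needs at most $KT$ energy evaluations, and a run needs at most $K\Lambda T$. Finally, $\Lambda=\lceil32AC^2K^3/\varepsilon^5\rceil$. These give the stated bounds. ∎

### A.5 Gaussian kernel (Proposition 3)

Let $k\ge2$ and $\theta=1/(4d+1)$. Given $X$ and $X_{k-1}$, the point $X_k$ is normal with mean $X_{k-1}+\theta(X-X_{k-1})$ and covariance $\theta\sigma_k^2I$. The true denoising kernel is a mixture of these normals over $X$. By Jensen's inequality,

$$
\mathbb Ea_k\le\mathbb E\exp\frac{\theta|X-X_{k-1}|^2}{\sigma_k^2}=\mathbb E\exp\frac{|\xi|^2}{4d}=\Big(1-\frac1{2d}\Big)^{-d/2}\le\sqrt2 .
$$

By Markov's inequality and a union bound, these levels contribute at most $\varepsilon$. For the first level,

$$
P(a_1>2)\le2\,\mathrm{TV}(p_1,R_1)\le\mathbb E|X|/\sigma_1\le\varepsilon .\qquad\blacksquare
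$$

## Appendix B. Lower bounds (Theorem 1)

### B.1 Construction

Set

$$
J=\big\lfloor(d/(2^{14}\lambda))^{1/3}\big\rfloor\ge3,\qquad b=2^{14}J^2\lambda,\qquad\tau=2^{11}J\lambda\log2,\qquad M_i=e^{i\tau}.
$$

We use $J$ blocks of $b$ coordinates. The remaining $d-Jb$ coordinates of $X$ are independent standard normals and are modeled exactly, so we omit them.

**The data.** Take a tree of depth $J$ in which each node at depth $i-1$ has $M_i$ children. Each non-root node $u$ has an independent codeword $c_u\sim\mathcal N(0,I_b)$. Each node at depth $i-1$ independently marks a uniformly random set of $\alpha_iM_i$ of its children as *live*. A sample $X$ concatenates the codewords along a uniformly random root-to-leaf path of live nodes.

Each part of the theorem uses a lag $\ell$ and two choices of $(\alpha_i)$, called worlds. Fractions not listed equal $1$.

| Part | Lag $\ell$ | World 0 | World 1 |
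|---|---|---|---|
| (a), with $C=4$ | $r+1$ | all $\alpha_i=1$ | $\alpha_i=1/2$ for multiples $i\le J-\ell$ of $\ell$ |
| (b) | $1$ | $\alpha_2=32/C$ | $\alpha_2=2/C$ |

In all cases $\alpha_1=1$, $\alpha_i\ge e^{-\lambda}$, and $\alpha_i=1$ for $i>J-\ell$. Any $\ell$ consecutive fractions have product at least $2/C$.

**Decoding windows.** Fix a noise level $\sigma$. Let $\psi$ be the density of $\mathcal N(0,(1+\sigma^2)I_b)$, and put

$$
L(y,c)=\frac{\mathcal N(y;c,\sigma^2I_b)}{\psi(y)},\qquad \mathcal I=\frac b2\log(1+\sigma^{-2}).
$$

Let $j$ be the smaller of $J$ and the integer nearest to $\mathcal I/\tau$. At $\sigma=1$ we have $\mathcal I=4J\tau$, so $j=J$.

For a fresh codeword $c$ and $y=c+\sigma\xi$,

$$
\log L(y,c)=\mathcal I+\tfrac12\big(|y|^2/(1+\sigma^2)-|\xi|^2\big).
$$

Both squared norms are chi-squared variables with $b$ degrees of freedom. Such a variable is within $2\sqrt{b\lambda}+2\lambda\le512J\lambda$ of $b$, except with probability $2e^{-\lambda}$ [21, Lemma 1]. Since $\tau/2>709J\lambda$, each of the following fails with probability at most $4e^{-\lambda}$:

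$$
L(y,c)\ge e^{3\lambda}M_i\ \text{ for } i<j,\qquad L(y,c)\le e^{-3\lambda}M_i\ \text{ for } j<i\le J.\tag{11}
$$

For any fixed $y$, we have $\mathbb E_cL(y,c)=1$. So for $M_i$ codewords independent of $y$,

$$
\Pr\big(\text{some codeword has }L(y,c)>tM_i\big)\le1/t.\tag{12}
$$

**The model.** Write $y=(y_1,\dots,y_J)$. For a node $u$ at depth $i$, put $t_u=\log(L(y_i,c_u)/M_i)-\lambda$, and say that $u$ *matches* $y$ if $t_u>0$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the gate

$$
g_u(y)=\zeta(t_u)\prod_{u'\text{ sibling of }u}\big(1-\zeta(t_{u'}+1)\big).
$$

Call a path $(u_1,\dots,u_j)$ from the root *admissible* if its nodes at depths at most $j-\ell$ are live. The model is

$$
f_\sigma(y)=\prod_{i\le J}\psi(y_i)\sum_{\text{admissible paths}}\ \prod_{i\le j}\frac{L(y_i,c_{u_i})}{M_i}\ \prod_{i<j}g_{u_i}(y).\tag{13}
$$

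For $j=0$ the sum equals $1$.

The gate $g_u$ and all its derivatives vanish at $y$ unless $u$ matches $y$ and none of its siblings does. A query is therefore answered by *decoding*: start at the root and move $j-1$ times to the unique matching child. If decoding fails, or reaches a non-live node at depth at most $j-\ell$, the value and all derivatives are zero. Otherwise they depend only on the codewords of the children of the visited nodes, including the root.

### B.2 The model is accurate

In this subsection, expectations are over the random tree. Let $p^{(i)}$ be the density whose first $i$ blocks are the noised codewords of a uniform live path, and whose other blocks are independent with density $\psi$. Then $p^{(J)}=p_\sigma$ is the true noised density.

**Blocks beyond $j$ are invisible.** We use the standard soft-covering argument [22]. For $i>j$, convexity bounds $\mathbb E\|p^{(i)}-p^{(i-1)}\|_1$ by the mean absolute deviation from $1$ of the average of $L(y,c)$ over $\alpha_iM_i$ independent codewords, with $y\sim\psi$.

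Split $L$ at $t=e^{-3\lambda}M_i$. The part below $t$ has variance at most $t$, so it contributes at most $\sqrt{t/(\alpha_iM_i)}\le e^{-\lambda}$. The part above $t$ contributes at most twice its mean, which is at most $8e^{-\lambda}$ by (11). Hence

$$
\mathbb E\|p_\sigma-p^{(j)}\|_1\le9Je^{-\lambda}.
$$

**The gates remove little mass.** Define $\tilde p$ like $p^{(j)}$, but with a uniform admissible path. Then $\tilde p\ge(2/C)\,p^{(j)}$. Let $\kappa=\prod_{i\le j-\ell}\alpha_i$. Without its gates, (13) equals $\kappa\tilde p$, so $f_\sigma/\kappa\le\tilde p$.

By (11) and (12), each gate on the path that generated $y$ equals $1$, except with probability $4e^{-\lambda}+e^{1-\lambda}\le7e^{-\lambda}$. Thus the function

$$
\mathcal E=(\tilde p-f_\sigma/\kappa)+|p_\sigma-p^{(j)}|
$$

satisfies $\mathbb E\int\mathcal E\le16Je^{-\lambda}$.

**Coverage.** The normalized model obeys $\pi_\sigma\ge f_\sigma/\kappa\ge(2/C)p_\sigma-\mathcal E$. On the set $\{p_\sigma>C\pi_\sigma\}$ we therefore have $p_\sigma\le C\mathcal E$, so this set has probability at most $C\int\mathcal E$.

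At $\sigma=1$ we have $\tilde p=p$. Hence $H^2(\pi_K,p)\le2\int\mathcal E$. Also, outside an event of probability $2\int\mathcal E$ over $Y\sim p$,

$$
0\le\log p(Y)-\log f_K(Y)+\log\kappa_*\le\log2,\qquad\text{where }\kappa_*=\prod_{i\le J}\alpha_i .\tag{14}
$$

We have $JKC\le e^{0.21\lambda}$, and the second moment of $X$ averages to $d$ over the tree. By Markov's inequality, for large $d$ the construction is a $C$-instance with probability at least $0.98$ in either world.

### B.3 The two worlds are indistinguishable

The samples and the test point come from $N+1$ *data paths*. Their depth-one nodes are distinct, except with probability at most $(N+1)^2/M_1$. Condition on this event.

By symmetry, in either world the paths continue uniformly and independently below depth one, and they are independent of the codewords. We may therefore use the same codewords, paths, test noise and estimator randomness in both worlds. Given these, the live sets are independent and uniform, subject to containing the nodes on data paths. We add the query $(K,Y)$ to the first round.

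**Part (a).** Call a node *open* if the codewords of its children have been revealed. Initially, open the root and all nodes on data paths.

Consider the following ideal run. For each query, decode until decoding fails, finishes, or reaches a node $u$ that was not open at the start of the round. Open all such nodes $u$ at the end of the round. Answer as if all nodes were live and decoding could not move beyond $u$. This run is the same in both worlds.

The codewords of the children of $u$ are independent of everything revealed before the round. By (12), true decoding moves beyond $u$ with probability at most $e^{-\lambda}$. Outside an event of probability $(N+1)e^{-\lambda}$, this happens for no query.

In that case each round extends the open set by at most one step. Every successfully decoded path then ends at most $r$ steps below an initially open node. Its nodes at depths at most $j-1-r=j-\ell$ lie on a data path and are live. So the real run equals the ideal run in both worlds.

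**Part (b).** Reveal all codewords. Each query depends on the live status of at most one depth-two node. Consider the ideal run that answers as if no depth-two node off the data paths were live. It is the same in both worlds and inspects at most $N+1$ such nodes. Each of them is live with probability at most $\alpha_2$. So both real runs equal the ideal run, except with probability at most $34(N+1)/C<0.01$.

**Conclusion.** In both parts, for large $d$, the following hold together with probability at least $0.98$: the two worlds give the same estimate, they have the same value of $f_K(Y)$, and (14) holds in each. On this event the two errors sum to at least

$$
\log\big(\kappa_*^{(0)}/\kappa_*^{(1)}\big)-\log2,
$$

where the superscript denotes the world. So in one of the worlds, the error is at least half of this quantity with probability at least $0.49$. Discard the trees that are not $C$-instances and average over the rest. This gives a fixed $C$-instance on which that probability exceeds $1/3$.

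In part (b), half of the gap is $\frac12\log8>1$. In part (a), at least $J/(r+1)-2$ of the fractions in world 1 equal $1/2$. Half of the gap is therefore at least

$$
\frac{\log2}2\Big(\frac J{r+1}-3\Big)\ \ge\ \frac cr\Big(\frac d\lambda\Big)^{1/3}-2 .\qquad\blacksquare
$$
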